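\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}
\def\D{\mathsf{D}}
\def\Dhat{\widehat{\mathsf{D}}}
\def\Err{\mathsf{Err}}
\def\KL{\mathsf{KL}}
\def\GS{\mathsf{GS}}
\def\pnp{\mathrm{PnP}}
\def\stat{\mathrm{stat}}

\title{The Exact Worst-Case Price of Prior Mismatch\\ in Plug-and-Play Recovery from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Plug-and-play (PnP) methods are often run with a denoiser trained on the wrong distribution. Existing convergence results do not say how much accuracy a given distribution shift costs. We determine the worst-case cost for $m$ noisy Gaussian measurements as $m\to\infty$. The two priors are bounded and have likelihood ratio at most $e^{\kappa m}$. The target has a prescribed denoising error curve, for which state evolution has one fixed point at each sampling rate. We prove two explicit laws, each with matching upper and lower bounds. The first governs algorithms that make subexponentially many finite-precision calls to the mismatched MMSE denoiser. The second governs unrestricted estimators. The laws agree at $\kappa=0$ and differ for every $\kappa>0$ unless both are trivial, so mismatch creates a statistical--computational gap. For a flat denoising curve, they multiply the squared error plus noise variance by $1/(1-2\kappa)$ and $e^{2\kappa}$, respectively, up to the trivial level. The statistical upper bound needs only a bound on KL divergence, and it extends to any forward model supplemented with Gaussian measurements.
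\end{abstract}

\section{Introduction}

An ill-posed imaging problem can only be solved with a prior. \emph{Plug-and-play (PnP)} methods supply the prior through a denoiser~\cite{venkat}. Because training data from the target domain are often scarce, the denoiser is commonly borrowed from another domain.

\medskip\noindent
Shoushtari, Liu, Chandler, Asif, and Kamilov~\cite{source} studied this \emph{prior mismatch} for PnP-ADMM. They bounded the gradient of the target objective in terms of the distance between the target and mismatched denoisers along the iterates. Their experiments address a broader question: how does the \emph{reconstruction error} depend on the distance between the two \emph{distributions}? Their bound does not answer it. A stationary point need not be accurate, and close distributions can have very different denoisers at the points that an algorithm visits.

\medskip\noindent
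We answer this question for Gaussian measurements and bounded priors, in the worst case over targets with a given regular denoising curve. The answer depends on how the prior is accessed. Suppose that the target can be denoised with squared error $d\sigma^2$ at noise level $\sigma$, and that the mismatch is $K$ nats, with $d$ and $K$ proportional to $m$. Then the best efficient PnP method behaves like least squares with $d_K$ unknowns, where $d_K\ge d$ solves
\begin{equation}\label{eq:dK}
d_K-d-d\log(d_K/d)=2K .
\end{equation}
When $d<m\le d_K$, algorithms with subexponentially many finite-precision denoiser calls do no better in the worst case than returning zero. An unrestricted estimator with the same mismatched prior still recovers the signal stably. All proofs are in the supplementary material.

\section{Background}

\textbf{Inverse problems.} We consider the recovery of $x\in\R^n$ from
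\begin{equation}\label{eq:model}
y=Ax+s\xi\in\R^m,\qquad \xi\sim\N(0,I).
\end{equation}
The loss of an estimate $z$ is
\[
\Err(z):=\|z-x\|^2+s^2 ,
\]
which is its mean squared error in predicting a fresh Gaussian measurement. Up to sign and scale, $\E\log\Err$ is the average PSNR with a floor at the noise level.

\medskip\noindent
\textbf{Plug-and-play priors.} For Gaussian $A$, the error of approximate message passing (AMP) with a plug-in denoiser is predicted by a scalar recursion called state evolution~\cite{metzler}. The prediction is proved for uniformly Lipschitz denoisers~\cite{bayati,berthier}. Lee, Xu, and Chi~\cite{lee} obtain polynomial-time sparse recovery with a Bernoulli--Gaussian diffusion prior whose sparsity level may be wrong. Lower bounds are known for first-order methods~\cite{cmw}, for posterior sampling~\cite{gupta}, and for sampling from a score oracle~\cite{xun}.

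\medskip\noindent
\textbf{Distribution shift.} The analyses in~\cite{source,red,renaud,xu1,xu2} measure mismatch by a distance between denoisers. Wolf et al.~\cite{wolf} study Wasserstein stability with respect to the prior. Jia et al.~\cite{jia} prove posterior concentration for reweighted Gaussian mixtures under an identifiability condition. The closest recovery guarantee is that of Jalal et al.~\cite{jalal}. They show that posterior sampling with Gaussian measurements is accurate up to constant factors under a small Wasserstein mismatch, but they do not give an efficient implementation. Verd\'u~\cite{verdu} showed that the excess risk of a mismatched denoiser, integrated over signal-to-noise ratios, is twice the KL divergence. Ma, Baron, and Beirami~\cite{ma} relate this excess risk to large linear systems with i.i.d.\ priors.

\medskip\noindent
\textbf{Our contributions.} Under the assumptions of Section~\ref{sec:theory}, we prove the following.
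\emph{\textbf{(1)}} We find the optimal worst-case loss of algorithms that query a mismatched MMSE denoiser, and attain it with an algorithm that needs no tuning.
\emph{\textbf{(2)}} We find the optimal worst-case loss of unrestricted estimators, which is strictly smaller outside trivial cases.
\emph{\textbf{(3)}} We show that added Gaussian measurements make any inverse problem statistically robust to mismatch, with an optimal leading constant.
To our knowledge, no exact minimax law for mismatch between general priors was known in either model.

\section{Proposed Work}

\subsection{PnP with a Mismatched Denoiser}

Let $p$ be the target prior and $q$ the mismatched prior. We index noise levels by the \emph{precision} $\theta=1/(m\sigma^2)$. The mismatched MMSE denoiser is
\[
\Dhat_\theta(v):=\E\big[x'\,\big|\,x'+g/\sqrt{m\theta}=v\big],\qquad x'\sim q,\quad g\sim\N(0,I).
\]
An implementation is \emph{$\delta$-accurate} if its output is always within distance $\delta$ of $\Dhat_\theta(v)$. A \emph{PnP algorithm} is any randomized procedure that receives $(A,y)$ and accesses the priors only by calling such an implementation. It may choose $(\theta,v)$ adaptively and perform unlimited computation between calls. This includes PnP-ADMM with any schedule, as well as diffusion-based solvers.

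\medskip\noindent
Algorithm~\ref{alg} is a variant of AMP. It estimates the correction terms from held-out measurements, so it needs no derivative of the denoiser. It also draws the noise level at random, because the distance between the priors controls the denoising error on average over noise levels. We write $\GS(\cdot)$ for the Gram--Schmidt orthonormalization of the columns of a matrix, taken in order.

\begin{algorithm}[h]
\caption{PnP with random noise levels}\label{alg}
\begin{algorithmic}[1]
\State Set $J=\lfloor m^{1/8}\rfloor$ and $b=\lfloor m^{3/4}\rfloor$. Let $W$ be a matrix with no columns.
\State Set aside disjoint blocks $(A_j,y_j)$, $1\le j\le J+1$, of $b$ rows. Call the rest $(A_0,y_0)$.
\For{$j=1,\dots,J$}
\State $z\gets\arg\min\{\|y_j-A_jz\|:z\in\mathrm{range}(W)\}$
\State $c\gets \GS([y_j,A_jW])^\top(y_j-A_jz)/\sqrt b$, rounded entrywise to multiples of $1/m$
\State $v\gets z+A_0^\top\GS([y_0,A_0W])\,c/\sqrt m$
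\State Draw $\theta$ uniformly from $(0,\|c\|^{-2})$ and $g\sim\N(0,I)$. (Skip the iteration if $c=0$.)
\State $\bar z\gets\Dhat_\theta\big(v+\sqrt{(1/\theta-\|c\|^2)/m}\;g\big)$
\State If $\bar z\notin\mathrm{range}(W)$, set $W\gets\GS([W,\bar z])$.
\EndFor
\State \textbf{return} $\hat x=\arg\min\{\|y_{J+1}-A_{J+1}z\|:z\in\mathrm{range}(W)\}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:theory}

\begin{assumption}\label{as:A}
The entries of $A$ are i.i.d.\ $\N(0,1)$. The variables $A$, $\xi$, and $x\sim p$ are independent, and $s\in(0,1]$ is fixed.
\end{assumption}

\noindent Dividing~\eqref{eq:model} by $\sqrt m$ gives the usual normalization, in which the noise has norm about $s$.

\begin{assumption}\label{as:ball}
The priors $p$ and $q$ are supported in the unit ball of $\R^n$.
\end{assumption}

\noindent We impose no convexity, independence, or Lipschitz condition, and no relation between $m$ and $n$.

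\medskip\noindent
A \emph{profile} is a continuous nonincreasing function $\psi:[0,\infty)\to(s^2,1+s^2]$ for which $\theta\psi(\theta)$ is strictly increasing.

\begin{assumption}\label{as:psi}
For a fixed profile $\psi$, some jointly measurable family of denoisers $\D_\theta$ satisfies, for $p$-almost every $x$,
\[
\E_g\,\Err\big(\D_\theta(x+g/\sqrt{m\theta})\big)\le\psi(\theta),\qquad 0<\theta\le s^{-2}.
\]
\end{assumption}

\noindent The target denoiser $\D_\theta$ is only a benchmark and need not be an MMSE estimator. Because $\theta\psi(\theta)$ is increasing, the state evolution equation $L=\psi(1/L)$ has a unique solution. We call it the \emph{matched loss} $L_0$.

\begin{assumption}\label{as:K}
For a fixed $\kappa>0$, the priors satisfy $p\le e^{\kappa m}q$ as measures.
\end{assumption}

\noindent Thus the mismatch is $K=\kappa m$ nats. This assumption strengthens our lower bounds, while our upper bounds need less. Let $p_\sigma,q_\sigma$ be the densities of the priors after adding $\N(0,\sigma^2I)$ noise, and define
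\begin{equation}\label{eq:iota}
\iota(x):=\E_g\log\frac{p_\sigma}{q_\sigma}(x+\sigma g),\qquad \sigma^2=s^2/m .
\end{equation}
This quantity is finite even when $p$ and $q$ have disjoint supports. Its mean is $\KL(p_\sigma\|q_\sigma)\le\KL(p\|q)$, and Assumption~\ref{as:K} implies $\iota\le\kappa m$.

\medskip\noindent
Let $\psi^{-1}(\ell):=\inf\{\theta\ge0:\psi(\theta)\le\ell\}$, with $\inf\emptyset=\infty$. The two laws come from the areas
\[
\Gamma_\pnp(L):=\int_{s^2}^L\Big(\frac1L-\psi^{-1}(\ell)\Big)_+d\ell,\qquad
\Gamma_\stat(L):=\int_{s^2}^L\Big(\frac1\ell-\psi^{-1}(\ell)\Big)_+d\ell .
\]
For $*\in\{\pnp,\stat\}$, set
\[
L_*(\kappa):=\max\{L\in[s^2,1+s^2]:\ \Gamma_*(L)\le2\kappa\}.
\]
The value $1+s^2$ is trivial, since the zero estimate guarantees it. In Theorems~\ref{thm:pnp} and~\ref{thm:stat}, $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$, in the priors, and in the algorithm.

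\begin{theorem}\label{thm:pnp}
Fix $\eta>0$ and let Assumption~\ref{as:A} hold.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:ball}--\ref{as:psi}, Algorithm~\ref{alg} with any $(1/m)$-accurate implementation satisfies
\[
\Pr\big\{\Err(\hat x)\le L_\pnp(\iota(x)_+/m)+\eta\big\}=1-o(1).
\]
Under Assumption~\ref{as:K}, this bound is at most $L_\pnp(\kappa)+\eta$.
\item[(b)] There are $c,C>0$, depending on $s,\psi,\kappa,\eta$, with the following property. For large $m$ and every PnP algorithm making at most $e^{cm}$ calls, there are $n\le Cm$, priors satisfying Assumptions~\ref{as:ball}--\ref{as:K}, and an $e^{-cm}$-accurate implementation for which
\[
\Pr\{\Err(\hat x)\ge L_\pnp(\kappa)-\eta\}=1-o(1).
\]
\end{enumerate}
\end{theorem}

\noindent Algorithm~\ref{alg} uses none of $s,\psi,\kappa$, whereas the algorithms in part (b) may know all three. We next allow full access to $q$.

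\begin{theorem}\label{thm:stat}
Fix $\eta,\kappa>0$ and let Assumption~\ref{as:A} hold. Consider estimators that know $q,s,\psi,\kappa$ but not $p$.
\begin{enumerate}
\item[(a)] One such estimator satisfies $\E\log\Err(\hat x)\le\log L_\stat(\kappa)+o(1)$ whenever Assumptions~\ref{as:ball}--\ref{as:psi} hold and $\KL(p\|q)\le\kappa m$.
\item[(b)] For large $m$ and every such estimator, there are $n\le Cm$, with $C=C(s,\psi,\kappa,\eta)$, and priors satisfying Assumptions~\ref{as:ball}--\ref{as:K} for which
\[
\Pr\{\Err(\hat x)\ge L_\stat(\kappa)-\eta\}=1-o(1).
\]
\end{enumerate}
\end{theorem}

\noindent After projection onto the unit ball, every estimate has loss in $[s^2,5]$. Hence the minimax value of $\E\log\Err$ tends to $\log L_\pnp(\kappa)$ in the first model and to $\log L_\stat(\kappa)$ in the second. By Lemma~\ref{lem:area},
\[
L_\stat(0)=L_\pnp(0)=L_0,\qquad\text{and}\qquad L_\stat(\kappa)<L_\pnp(\kappa)\quad\text{if }\kappa>0\text{ and }L_\stat(\kappa)<1+s^2 .
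\]

\medskip\noindent
Theorem~\ref{thm:stat}(a) follows from a finite-sample inequality that allows an additional observation $\omega$ of $x$. This observation may come from any known forward model, such as super-resolution or phase retrieval, with $(x,\omega)$ independent of $(A,\xi)$. Let $V_j$ be the trace of the posterior covariance of $x$ under $p$, given $\omega$ and the first $j$ rows of $(A,y)$.

\begin{theorem}\label{thm:any}
There is a universal constant $C$ such that the following holds. Let $m\ge C/s^2$, let $m'=m-\lceil m^{3/4}\rceil$, and let $0\le k<m'$ be an integer. Under Assumptions~\ref{as:A}--\ref{as:ball}, an estimator that depends only on $q,s,k$ and the forward model satisfies, for every $p$,
\[
\E\log\Err(\hat x)\le\frac{1}{m'-k}\Big[\sum_{j=k}^{m'-1}\E\log(V_j+s^2)+2\KL(p\|q)\Big]+\frac{C}{(s^2m)^{1/5}} .
\]
\end{theorem}

\noindent Taking $k=0$ and using $\E[V_j\,|\,\omega]\le V_0$ gives
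\begin{equation}\label{eq:probe}
\E\log\Err(\hat x)\le\E\log(V_0+s^2)+\frac{2\KL(p\|q)}{m'}+\frac{C}{(s^2m)^{1/5}} .
\end{equation}
So $m$ added Gaussian measurements bring a mismatched prior within about $8.69\,\KL(p\|q)/m$ dB of the matched posterior loss for the original problem, in every dimension. Theorem~\ref{thm:stat}(b) with constant $\psi$ shows that the factor $2$ cannot be reduced.

\section{Numerical Illustration}

The values below are evaluations of the two laws. No experiments were run.

\subsection{Impact of Prior Mismatch}

For the flat profile $\psi\equiv L_0$, the laws are
\[
L_\stat=L_0e^{2\kappa},\qquad L_\pnp=\frac{L_0}{(1-2\kappa)_+},
\]
each capped at $1+s^2$. Before the cap, the losses $10\log_{10}(L/L_0)$ are as follows.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\kappa$ (nats per measurement) & 0.05 & 0.25 & 0.40 & 0.45 & 0.50\\
\midrule
Unrestricted (dB) & 0.43 & 2.17 & 3.47 & 3.91 & 4.34\\
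PnP (dB) & 0.46 & 3.01 & 6.99 & 10.00 & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Now let $\psi(\theta)=s^2+\min\{1,d/(m\theta)\}$, with $d/m<1$ fixed. This is the denoising error $d\sigma^2$ from the introduction. Write $L=M+s^2$ and $r=mM/(dL)$. Then $\Gamma_\pnp(L)=(d/m)(r-1-\log r)$ for $r\ge1$. The optimal worst-case squared error of PnP is therefore
\[
M_\pnp=\min\Big\{1,\ \frac{s^2d_K}{(m-d_K)_+}\Big\},\qquad
d+2\sqrt{dK}\le d_K\le d+2\sqrt{dK}+2K,
\]
with $d_K$ from~\eqref{eq:dK}. In contrast, with $M_0=s^2d/(m-d)$,
\[
\Gamma_\stat(L)=\log\frac{M+s^2}{M_0+s^2}-\frac dm\log\frac{M}{M_0},\qquad M_0\le M\le1 .
\]
The right side is an unbounded function of $M/s^2$. Thus $L_\stat=O(s^2)$ as $s\to0$, for every fixed $\kappa$.

\subsection{Domain Adaptation}

Let $\{q_w\}$ be a countable family of candidate priors on the unit ball, with probability weights $\pi_w$. Given $N$ independent target images, let $q$ average the Bayesian predictive distributions based on the first $0,1,\dots,N$ of them. The chain rule and convexity give the classical bound (see~\cite{yb})
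\[
\E\,\KL(p\|q)\le\frac{\KL\big(p^{\otimes(N+1)}\,\|\,\sum_w\pi_wq_w^{\otimes(N+1)}\big)}{N+1}\le\inf_w\Big\{\KL(p\|q_w)+\frac{\log(1/\pi_w)}{N+1}\Big\}.
\]
If the family contains the target $p=q_w$, the mismatch term in~\eqref{eq:probe} becomes $2\log(1/\pi_w)/((N+1)m')$. Target images and Gaussian measurements then enter this term through their product.

\section{Conclusion}

For Gaussian measurements, bounded priors, and regular denoising profiles, the worst-case effect of prior mismatch is found by setting an area equal to $2\kappa$. Restricting access to the denoiser replaces $1/\ell$ by $1/L$ in that area. The resulting gap applies to every PnP algorithm with subexponentially many finite-precision calls.

\section*{Limitations}

The two laws are asymptotic and worst-case, and natural images may behave better. The lower bounds use synthetic priors. Theorem~\ref{thm:pnp}(b) applies to PnP-ADMM, but we do not show that PnP-ADMM attains the law. Algorithm~\ref{alg} is analyzed only for accurate MMSE denoisers. The estimator in Theorems~\ref{thm:stat} and~\ref{thm:any} is not efficient, and other forward models are covered only when Gaussian measurements are added.

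\newpage
\appendix
\noindent{\Large Supplementary Material}

\medskip\noindent
Throughout, ``with high probability'' means with probability $1-o(1)$. Projection onto the unit ball never increases the loss, so in the lower bounds we assume $\|\hat x\|\le1$.

\section{Proof of Theorem 1}

The lemmas used here are proved in Section~\ref{sec:lem}.

\begin{proof}[Proof of part (a)]
Let $\Lambda_j=\min\{\Err(z):z\in\mathrm{range}(W)\}$ at the start of iteration $j$, and let $\Lambda_{J+1}$ be the final value. This sequence is nonincreasing and lies in $[s^2,1+s^2]$. Put $\kappa_x=\iota(x)_+/m$ and $L=L_\pnp(\kappa_x)$. Lemma~\ref{lem:input} gives $\Err(\hat x)=\Lambda_{J+1}+o(1)$ with high probability. Since $\eta$ is arbitrary, it suffices to show that $\Pr\{\Lambda_{J+1}\ge L+\eta\}=o(1)$.

We may assume $L_0+\eta\le1+s^2$. By Lemma~\ref{lem:area} and compactness, there is $\beta>0$ such that
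\begin{equation}\label{eq:margin}
\Gamma_\pnp(\Lambda)-\Gamma_\pnp(\Lambda-\eta)\ge8\beta,\qquad \Lambda\in[L_0+\eta,\,1+s^2].
\end{equation}
A \emph{window} is an interval $[\alpha,\alpha']\subset(0,s^{-2}]$ whose endpoints are distinct multiples of $\beta$. There are finitely many windows. By Lemma~\ref{lem:budget} with $\lambda=\beta m/2$, with high probability $x$ satisfies
\begin{equation}\label{eq:typical}
S(x)\le\int_\alpha^{\alpha'}\psi(\theta)\,d\theta+2\kappa_x+\beta\qquad\text{for every window.}
\end{equation}
Fix such an $x$.

\medskip\noindent\emph{Good iterations.}
For a window, let $\mathcal B=\{v:\Phi(v)>S(x)+\beta\}$, with $\Phi$ from Lemma~\ref{lem:conc}. Let $g_0,\dots,g_J$ be as in Lemma~\ref{lem:input}. For a deterministic $c\in(m^{-1}\mathbb Z)^{J+1}$ with $\|c\|^2\le\min\{4,1/\alpha'\}$, define
\[
\pi(c)=\Pr_{g'}\Big\{x+\frac1{\sqrt m}\sum_ic_ig_i+\sqrt{\frac{1/\alpha'-\|c\|^2}{m}}\,g'\in\mathcal B\Big\},\qquad g'\sim\N(0,I).
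\]
Averaged over the $g_i$, the vector in braces has law $\N(x,I/(m\alpha'))$. Lemma~\ref{lem:conc} therefore gives $\E\pi(c)\le e^{-2c_1m}$, where $c_1=\beta^2s^2/576$. There are at most $(4m+1)^{J+1}=e^{o(m)}$ choices of $c$. By Markov's inequality, with high probability $\pi(c)\le e^{-c_1m}$ for all of them and for all windows.

Call iteration $j$ \emph{good} if~\eqref{eq:input} holds there and its vector $c$, padded with zeros, satisfies this bound for every window where $\pi(c)$ is defined. Goodness is determined before $(\theta,g)$ is drawn. With high probability, all iterations are good.

\medskip\noindent\emph{Progress.}
Consider a good iteration with $\Lambda:=\Lambda_j\ge L+\eta$. Then $L<1+s^2$, so $\Gamma_\pnp(L)=2\kappa_x$. By~\eqref{eq:margin} and Lemma~\ref{lem:area},
\[
\int_{\psi^{-1}(\Lambda)}^{1/\Lambda}(\Lambda-\psi(\theta))\,d\theta=\Gamma_\pnp(\Lambda)\ge2\kappa_x+8\beta .
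\]
The integrand lies in $[0,1]$, so the interval has length at least $8\beta$. Choose a window with
\[
\alpha\in(\psi^{-1}(\Lambda),\psi^{-1}(\Lambda)+\beta],\qquad \alpha'\in[1/\Lambda-2\beta,\,1/\Lambda-\beta].
\]
The integral over this window is at least $2\kappa_x+5\beta$. Together with~\eqref{eq:typical}, this gives
\begin{equation}\label{eq:gain}
\Phi(v')\le\Lambda(\alpha'-\alpha)-3\beta\qquad\text{for }v'\notin\mathcal B .
\end{equation}

Since $1/\alpha'-\Lambda\ge\beta\Lambda^2$, we have $1/\alpha'-\|c\|^2\ge\beta s^4/2$ for large $m$. Set $v'=v+\sqrt{(1/\alpha'-\|c\|^2)/m}\,g'$. Its conditional law is the Gaussian in the definition of $\pi(c)$, shifted by $\Delta$. The likelihood ratio of $\N(\Delta,\sigma^2I)$ to $\N(0,\sigma^2I)$ has second moment $e^{\|\Delta\|^2/\sigma^2}$. By Cauchy--Schwarz and $\|\Delta\|=o(1)$,
\[
\Pr_{g'}\{v'\in\mathcal B\}\le\exp\Big(-\frac{c_1m}2+\frac{m\|\Delta\|^2}{\beta s^4}\Big)=o(1).
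\]
For $\theta\le\alpha'$, the denoiser input has the law of $v'+\sqrt{(1/\theta-1/\alpha')/m}\,g$. Moreover, $\Lambda_j-\Lambda_{j+1}\ge(\Lambda-\Err(\bar z))_+$, the density of $\theta$ is $\|c\|^2$, and $\Phi\le5/s^2$. The implementation error changes $\Err(\bar z)$ by $o(1)$. Using~\eqref{eq:gain},
\[
\E[\Lambda_j-\Lambda_{j+1}\mid\text{past}]\ge\|c\|^2\big(\Lambda(\alpha'-\alpha)-\E_{g'}\Phi(v')-o(1)\big)\ge\beta s^2 .
\]
The total decrease of $\Lambda_j$ is at most $1$. Summing over $j$ gives
\[
\Pr\{\text{all iterations are good and }\Lambda_{J+1}\ge L+\eta\}\le\frac1{J\beta s^2}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
We hide a random target inside an uninformative prior and compare with a null oracle, an argument used for sampling in~\cite{xun}. Fix $L\in(s^2,L_\pnp(\kappa))$, so that $\Gamma_\pnp(L)<2\kappa$. As $L$ and $\eta$ are arbitrary, it suffices to force $\Err(\hat x)>L-\eta$. Take $p$ and $q_0$ from Section~\ref{sec:hard}, and set
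\[
q=e^{-\kappa m}p+(1-e^{-\kappa m})q_0 .
\]
Let $\D^0$ be the MMSE denoiser of $q_0$. The implementation returns $\D^0_\theta(v)$ if this is within $e^{-cm}$ of $\Dhat_\theta(v)$, and returns $\Dhat_\theta(v)$ otherwise. Here $c=\min\{\epsilon,\gamma\}/2$.

All points in the support of $q$ have the same norm. For a query $(\theta,v)$, put
\[
\lambda_i(u)=\frac{e^{m\theta\langle v,u\rangle}}{\E\, e^{m\theta\langle v,u'\rangle}},\qquad R_i=\frac1{M_i}\sum_{u\in\mathcal C_i}\lambda_i(u),
\]
where $u'$ is uniform on the sphere of block $i$. For large $m$, the posterior weight of the component $p$ is at most $2e^{-\kappa m}\prod_iR_i$. Hence
\begin{equation}\label{eq:null}
\|\Dhat_\theta(v)-\D^0_\theta(v)\|\le4e^{-\kappa m}\prod_iR_i .
\end{equation}

Consider the \emph{null run}, in which every query is answered by $\D^0$. Its queries and output are functions of $(A,y)$ and the random seed. All probabilities below include the randomness of the codebooks.

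For $S=\{1,\dots,B\}\setminus\{i\}$, the density of $y$ given $(A,x_i)$ is $f_S(y-Ax_i\,|\,A)$. By Lemma~\ref{lem:density}, with high probability the event
\[
\Omega_i=\{f_S(y-Ax_i\,|\,A)\le e^{\mu}\varphi(y)\},\qquad \mu=\frac m2\log\frac{L}{L-\tau}+O(\epsilon m),
\]
occurs. Let $\Pr_0$ be the law under which $y\sim\varphi$ is independent of $(A,x_i)$ and the seed. For every event $E$ determined by these variables,
\begin{equation}\label{eq:change}
\Pr(E\cap\Omega_i)\le e^{\mu}\,\Pr_0(E).
\end{equation}

Consider any one query of the null run. Under $\Pr_0$, $\lambda_i(x_i)$ has mean one. By~\eqref{eq:change}, the probability that $\Omega_i$ occurs and $\lambda_i(x_i)>e^{\mu+\epsilon m}$ is at most $e^{-\epsilon m}$. The other codewords are independent of the null run. Their contribution to $R_i$ has mean at most one, so it exceeds $e^{\epsilon m}$ with probability at most $e^{-\epsilon m}$. A union bound over blocks and queries shows that, with high probability, every query satisfies
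\[
\sum_i\log R_i\le\sum_i(\mu-\log M_i)_++O(\epsilon m)\le\frac m2\Sigma_\pnp+O(\epsilon m)\le(\kappa-\gamma)m .
\]
By~\eqref{eq:null} and induction on the queries, the actual run then coincides with the null run.

For the output of the null run, \eqref{eq:change} and the cap bound~\eqref{eq:cap} give
\[
\Pr(\{\langle\hat x,x_i\rangle\ge a\}\cap\Omega_i)\le e^{\mu-Na^2/2}=o(1).
\]
By~\eqref{eq:overlap}, $\Err(\hat x)>L-\eta$ with high probability. Averaging yields fixed separated codebooks for which this conclusion still holds. They satisfy Assumption~\ref{as:psi} by Lemma~\ref{lem:member}, and Assumptions~\ref{as:ball} and~\ref{as:K} by construction.
\end{proof}

\section{Useful Results for Theorem 1}\label{sec:lem}

\subsection{The two areas}

For $u>0$, let $\theta_u$ solve $\theta\psi(\theta)=u$, and put $\mathcal E(u)=\psi(\theta_u)$. The function $\mathcal E$ is continuous and nonincreasing, and $\mathcal E(1)=L_0$.

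\begin{lemma}\label{lem:area}
We have
\[
\Gamma_\pnp(L)=\int_0^{1/L}(L-\psi(\theta))_+\,d\theta,\qquad
\Gamma_\stat(L)=\int_0^1\Big(\log\frac{L}{\mathcal E(u)}\Big)_+du .
\]
Both functions are continuous, vanish for $L\le L_0$, and increase strictly for $L\ge L_0$. Moreover, $\Gamma_\pnp(L)<\Gamma_\stat(L)$ for $L>L_0$.
\end{lemma}

\begin{proof}
We have $\psi(\theta)\le\ell$ exactly when $\theta\ge\psi^{-1}(\ell)$. Likewise, $\mathcal E(u)\le\ell$ exactly when $u\ge\ell\psi^{-1}(\ell)$. Both formulas follow from Fubini's theorem, and the claims about $\Gamma_\stat$ are then immediate.

Substituting $\theta=w/L$ gives $\Gamma_\pnp(L)=\int_0^1(1-\psi(w/L)/L)_+\,dw$. The ratio $\psi(w/L)/L$ decreases strictly in $L$, because $\theta\psi(\theta)$ increases strictly. It is at least $1$ when $L=L_0$, and it is below $1$ near $w=1$ when $L>L_0$. This proves the claims about $\Gamma_\pnp$. The last claim follows from $1/\ell>1/L$ for $\ell<L$.
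\end{proof}

\subsection{The mismatched denoiser on a window}

Fix $0<\alpha<\alpha'\le s^{-2}$ and define
\[
S(x)=\int_\alpha^{\alpha'}\E_g\,\Err\big(\Dhat_\theta(x+g/\sqrt{m\theta})\big)\,d\theta .
\]
Let $G_t$ be a standard Brownian motion in $\R^n$, and let $Y_t=tx+G_t$ for $t\le T:=m/s^2$. Write $\hat d_t=\Dhat_{t/m}(Y_t/t)$ and $d_t=\D_{t/m}(Y_t/t)$. In this subsection, integrals in $t$ run over $[m\alpha,m\alpha']$. The next lemma is a one-sided, per-signal form of the identity in~\cite{verdu}.

\begin{lemma}\label{lem:budget}
Under Assumptions~\ref{as:ball}--\ref{as:psi}, for every $\lambda>0$,
\[
\Pr_{x\sim p}\Big\{S(x)>\int_\alpha^{\alpha'}\psi(\theta)\,d\theta+\frac{2(\iota(x)+\lambda)}m\Big\}\le e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $\|\D_\theta\|\le1$. When $x\sim q$, $\hat d_t$ is the conditional mean of $x$ given the path up to time $t$. By the innovations theorem~\cite{ls}, $Y_t-\int_0^t\hat d_r\,dr$ is then a Brownian motion. Since the integrand below is bounded, the variable
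\[
Z=\int\langle d_t-\hat d_t,\,dY_t-\hat d_t\,dt\rangle-\frac12\int\|d_t-\hat d_t\|^2dt
\]
satisfies $\E_qe^Z=1$.

The endpoint $Y_T$ is sufficient for $x$. The log-likelihood ratio between the path laws under $p$ and $q$ is therefore $I=\log(p_\sigma/q_\sigma)(Y_T/T)$, with $\sigma^2=1/T$. Thus $\E_pe^{Z-I}=1$, and Jensen's inequality gives
\[
\E_{x\sim p}\exp\big(\E[Z\,|\,x]-\iota(x)\big)\le1 .
\]
Substituting $dY_t=x\,dt+dG_t$, we find
\[
\E[Z\,|\,x]=\frac12\int\E\big[\|\hat d_t-x\|^2-\|d_t-x\|^2\,\big|\,x\big]dt\ge\frac m2\Big(S(x)-\int_\alpha^{\alpha'}\psi(\theta)\,d\theta\Big).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix $\|x\|\le1$, let Assumption~\ref{as:ball} hold, and set
\[
\Phi(v)=\int_\alpha^{\alpha'}\E_g\,\Err\Big(\Dhat_\theta\big(v+\sqrt{(1/\theta-1/\alpha')/m}\;g\big)\Big)d\theta .
\]
If $v\sim\N(x,I/(m\alpha'))$ and $\beta>0$, then $\Pr\{\Phi(v)>S(x)+\beta\}\le e^{-\beta^2s^2m/288}$.
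\end{lemma}

\begin{proof}
Let $F_t=\log\int\exp(\langle G_t,x'-x\rangle-t\|x'-x\|^2/2)\,q(dx')$. It\^o's formula gives
\[
dF_t=\langle\hat d_t-x,dG_t\rangle-\tfrac12\|\hat d_t-x\|^2dt .
\]
Consequently,
\[
X:=\int\|\hat d_t-x\|^2dt=2\Big(F_{m\alpha}-F_{m\alpha'}+\int\langle\hat d_t-x,dG_t\rangle\Big).
\]
The variable $F_t$ is a $2$-Lipschitz function of $G_t$, and $\|\hat d_t-x\|\le2$. After centering, each of the three terms in parentheses is thus sub-Gaussian with variance proxy $4T$. By H\"older's inequality, $X-\E X$ has proxy $144T$.

Given $Y_{m\alpha'}=m\alpha'v$, the vector $Y_t/t$ has law $\N(v,(1/t-1/(m\alpha'))I)$. Hence $m(\Phi(v)-S(x))=\E[X-\E X\,|\,Y_{m\alpha'}]$. This has the same proxy by Jensen's inequality, and the Chernoff bound gives the claim.
\end{proof}

\subsection{The input of the denoiser}

The next lemma uses the Gaussian conditioning method of~\cite{bolt,bayati}. A decomposition of this type for AMP appears in~\cite{liwei}.

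\begin{lemma}\label{lem:input}
Fix $\|x\|\le1$. On an enlarged probability space there are i.i.d.\ $\N(0,I_n)$ vectors $g_0,\dots,g_J$ with the following property. With high probability, at every iteration $j$, with $k$ the current number of columns of $W$,
\begin{equation}\label{eq:input}
\|c\|^2=\Lambda_j+o(1),\qquad v=x+\frac1{\sqrt m}\sum_{i=0}^kc_ig_i+\Delta,\qquad\|\Delta\|=o(1),
\end{equation}
and also $\Err(\hat x)=\Lambda_{J+1}+o(1)$. The vectors $g_0,\dots,g_k$ are determined before $(\theta,g)$ is drawn. The $o(1)$ bounds depend only on $m$.
\end{lemma}

\begin{proof}
Let $\tilde x=(x,s)\in\R^{n+1}$ and $\tilde A_j=[A_j,\xi_j]$. Pad all other vectors of $\R^n$ with a zero. Then $y_j-A_jz=\tilde A_j(\tilde x-z)$ and $\Err(z)=\|\tilde x-z\|^2$. Let $F=[f_0,\dots,f_k]=\GS([\tilde x,W])$. The change of basis is triangular with positive diagonal, so $\GS([y_j,A_jW])=\GS(\tilde A_jF)$ for every block, including block $0$.

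\medskip\noindent\emph{Held-out blocks.}
At iteration $j$, $F$ is independent of $\tilde A_j$. Thus $\tilde A_jF$ is a standard Gaussian matrix. Its triangular QR factor $R$ has standard normal entries above the diagonal and diagonal entries distributed as $\chi_{b-i}$, $0\le i\le k$. Hence $\E\|R/\sqrt b-I\|_{\mathrm F}^2=O(J^2/b)$. Since $J^3/b\to0$, with high probability $\|R/\sqrt b-I\|=o(1)$ for all $j\le J+1$.

On this event, $\tilde A_j/\sqrt b$ is a near-isometry on $\mathrm{range}(F)$. The least-squares fit therefore has $\Err(z)=\Lambda_j+o(1)$, and the same holds for the output. Put $c^*=F^\top(\tilde x-z)$. Before rounding, $c=Rc^*/\sqrt b$. Thus $\|c-c^*\|=o(1)$, which gives the first claim in~\eqref{eq:input}.

\medskip\noindent\emph{Main block.}
This block has $m_0=m-O(m^{7/8})$ rows. Write $[e_0,\dots,e_k]=\GS(\tilde A_0F)$. When $f_i$ is created, the past depends on $\tilde A_0$ only through $\tilde A_0f_l$ and $\tilde A_0^\top e_l$ for $l<i$. These are adaptively chosen linear observations of a Gaussian matrix. Given the past, the compression of $\tilde A_0$ to the orthogonal complements of these $e_l$ and $f_l$ is therefore standard Gaussian.

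The part of $\tilde A_0f_i$ orthogonal to the earlier $e_l$ is $\chi^{(i)}e_i$, where $\chi^{(i)}$ has the law of $\chi_{m_0-i}$. The vector $\tilde A_0^\top e_i$ has component $0$ along $f_l$ for $l<i$, and component $\chi^{(i)}$ along $f_i$. On the remaining subspace it is a fresh standard Gaussian. Complete that Gaussian with an independent standard Gaussian $\zeta_i$ on $\mathrm{span}(f_0,\dots,f_i)$. This gives
\[
\tilde A_0^\top e_i=\chi^{(i)}f_i+\tilde g_i-\zeta_i,
\]
where $\tilde g_i$ is $\N(0,I_{n+1})$ given the past. For indices that are never reached, draw $\tilde g_i$ independently. The $\tilde g_i$ are then i.i.d.

Since $z+Fc^*=\tilde x$,
\[
z+\frac1{\sqrt m}\sum_ic_i\tilde A_0^\top e_i=\tilde x+\frac1{\sqrt m}\sum_ic_i\tilde g_i+F(c-c^*)+\sum_ic_ir_i,
\]
where $r_i=(\chi^{(i)}/\sqrt m-1)f_i-\zeta_i/\sqrt m$. We have $\E\sum_i\|r_i\|^2=O(Jm^{-1/4}+J^2/m)=o(1)$. By Cauchy--Schwarz, the last two terms are $o(1)$ at all iterations with high probability. Dropping the last coordinate proves~\eqref{eq:input}.
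\end{proof}

\subsection{The hard targets}\label{sec:hard}

Both lower bounds use a superposition code~\cite{jb} whose rates are matched to $\psi$. We are given $\eta>0$ and $L\in(s^2,1+s^2]$ with $\Gamma_*(L)<2\kappa$, where $*$ is $\pnp$ or $\stat$. Choose $\gamma>0$ with $\Gamma_*(L)<2\kappa-4\gamma$. For an integer $B$, put
\[
\tau=\frac{L-s^2}B,\qquad \ell_i=s^2+i\tau,\qquad \theta_i=\min\{\psi^{-1}(\ell_{i+1}),\,2/s^2\},
\]
and define
\[
\Sigma_\pnp=\sum_{i=1}^B\Big(\log\frac L{L-\tau}-\theta_i\tau\Big)_+,\qquad
\Sigma_\stat=\sum_{i=1}^B\Big(\log\frac{\ell_i}{\ell_{i-1}}-\theta_i\tau\Big)_+ .
\]
The function $\min\{\psi^{-1},2/s^2\}$ is bounded and nonincreasing, and the truncation changes neither $\Gamma_\pnp$ nor $\Gamma_\stat$. By convergence of Riemann sums, $\Sigma_*\to\Gamma_*(L)$ as $B\to\infty$.

We choose the constants in the following order. First fix $B$ with $\Sigma_*\le2\kappa-4\gamma$, and set $a=\eta/(2B)$. Next take a sufficiently small $\epsilon<\min\{a^2/2,1/5\}$. Finally take $N=C_0m$ for a sufficiently large integer $C_0$. Constants in $O(\epsilon m)$ depend only on $s$ and $B$.

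Split $\R^n$, with $n=BN$, into $B$ coordinate blocks, and write $x=\sum_ix_i$ accordingly. The codebook $\mathcal C_i$ consists of
\[
M_i=\big\lceil\exp\big((1-5\epsilon)m\theta_i\tau/2\big)\big\rceil
\]
independent uniform points on the sphere of radius $\sqrt\tau$ in block $i$. Under $p$, the $x_i$ are independent and uniform on $\mathcal C_i$. Under $q_0$, they are independent and uniform on the spheres. Averaged over the codebooks, $x$ has law $q_0$. Since $\|x\|^2=L-s^2$,
\begin{equation}\label{eq:overlap}
\Err(\hat x)\le L-\eta\quad\Longrightarrow\quad\langle\hat x,x_i\rangle\ge a\ \text{ for some }i .
\end{equation}

For $u$ uniform on one of the spheres and a fixed $\|z\|\le1$, the spherical cap bound is
\begin{equation}\label{eq:cap}
\Pr\{\langle z,u\rangle\ge t\sqrt\tau\}\le e^{-Nt^2/2},\qquad t>0 .
\end{equation}
Call a collection of codewords \emph{separated} if any two of them satisfy $|\langle u,u'\rangle|\le\epsilon\tau$. For large $C_0$, \eqref{eq:cap} and a union bound show that up to $e^{\kappa m}$ independent copies of the codebooks are jointly separated with high probability.

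\begin{lemma}\label{lem:member}
If the codebooks are separated and $m$ is large, then $p$ satisfies Assumption~\ref{as:psi}.
\end{lemma}

\begin{proof}
In blocks with $\theta<\theta_i$, let $\D_\theta$ return zero. In the other blocks, let it return the codeword most correlated with the input. If $\theta_i=0$, there is only one codeword. Otherwise, an error requires that the true correlation be at most $(1-\epsilon)\tau$, or that some other correlation be at least this value. For every $x$ in the support and every $\theta\ge\theta_i$, this has probability at most
\[
e^{-\epsilon^2m\theta_i\tau/2}+M_i\,e^{-(1-2\epsilon)^2m\theta_i\tau/2}=o(1).
\]
The blocks set to zero are $1,\dots,i$ for some $i\ge0$, so the expected loss is at most $\ell_i+o(1)$. If $i\ge1$, then $\theta<\psi^{-1}(\ell_{i+1})$, and so $\psi(\theta)>\ell_i+\tau$. If $i=0$, then $\psi(\theta)\ge\psi(s^{-2})>\ell_0$. In both cases the margin is independent of $m$ and $\theta$.
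\end{proof}

\noindent For $S\subseteq\{1,\dots,B\}$, let $f_S(\cdot\,|\,A)$ be the density, given $A$, of
\[
r_S:=y-\sum_{i\notin S}Ax_i=\sum_{i\in S}Ax_i+s\xi,\qquad x\sim q_0 .
\]
Let $\varphi$ be the density of $\N(0,LI_m)$.

\begin{lemma}\label{lem:density}
If $x\sim q_0$, then with high probability every $S$ satisfies
\[
\log\frac{f_S(r_S\,|\,A)}{\varphi(y)}\le\frac m2\log\frac L{\ell_{|S|}}+O(\epsilon m).
\]
\end{lemma}

\begin{proof}
Let $A^{(i)}$ be the $i$th column block of $A$. For large $C_0$, with high probability every $A^{(i)}A^{(i)\top}/N$ has its spectrum in $[1-\epsilon,1+\epsilon]$. The projection of $x_i/\sqrt\tau$ onto the row space of $A^{(i)}$ has density
\[
\frac{\Gamma(N/2)}{\pi^{m/2}\,\Gamma((N-m)/2)}(1-\|w\|^2)_+^{(N-m-2)/2}\le\Big(\frac N{2\pi}\Big)^{m/2}e^{-(N-m-2)\|w\|^2/2},
\]
where $\Gamma$ is Euler's function. For large $C_0$, this is at most $e^{\epsilon m}$ times the density of $\N(0,I/(N-m-2))$. Hence $f_S$ is at most $e^{B\epsilon m}$ times a centered Gaussian density whose covariance has spectrum in $(1\pm O(\epsilon))\ell_{|S|}$.

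Unconditionally, $r_S\sim\N(0,\ell_{|S|}I)$ and $y\sim\N(0,LI)$. With high probability, their squared norms are $(1+o(1))m\ell_{|S|}$ and $(1+o(1))mL$. Substituting these into the two Gaussian densities gives the claim.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}[Proof of part (a)]
We apply Theorem~\ref{thm:any} without $\omega$. Fix $u\in(0,1]$. For the problem with $\lceil um\rceil$ measurements, $p$ satisfies Assumption~\ref{as:psi} with the profile $\theta\mapsto\psi(u\theta)$. The matched loss of this profile is $\mathcal E(u)$. Theorem~\ref{thm:pnp}(a) with $q=p$, followed by projection onto the unit ball, gives
\[
\E V_{\lceil um\rceil}+s^2\le\mathcal E(u)+o(1)
\]
uniformly in $p$.

Let $L=L_\stat(\kappa)$. If $L=1+s^2$, return zero. Otherwise $\Gamma_\stat(L)=2\kappa>0$, so $u_0:=\inf\{u>0:\mathcal E(u)<L\}<1$. Take $k=\lceil u_0m\rceil$. Jensen's inequality and the reverse Fatou lemma give
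\[
\limsup_{m\to\infty}\ \sup_{n,p,q}\ \E\log\Err(\hat x)\le\frac1{1-u_0}\Big[\int_{u_0}^1\log\mathcal E(u)\,du+2\kappa\Big].
\]
By Lemma~\ref{lem:area}, the right side equals $\log L$.
\end{proof}

\begin{proof}[Proof of part (b)]
Fix $L\in(s^2,L_\stat(\kappa))$. Draw $Q=\lfloor e^{\kappa m}\rfloor$ independent targets $p_1,\dots,p_Q$ as in Section~\ref{sec:hard}, and let $q$ be their average. Then $p_w\le e^{\kappa m}q$ for each $w$. Draw $w$ uniformly and $x\sim p_w$. We reveal all the codebooks to the estimator, but not $w$.

\medskip\noindent\emph{An accurate estimate nearly identifies $w$.}
Suppose that the codewords are jointly separated and that $r$ of them have inner product at least $a$ with $\hat x$. Their sum has squared norm at least $r^2a^2$ and at most $r+r^2\epsilon$. Hence $r\le2/a^2$. Let $\mathcal L$ list the indices of the targets that own these codewords. By~\eqref{eq:overlap}, $\Err(\hat x)\le L-\eta$ implies $w\in\mathcal L$.

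Let $P_w$ be the density of $y$ under $p_w$, given $A$ and the codebooks. For jointly separated codebooks,
\begin{equation}\label{eq:list}
\Pr\big\{w\in\mathcal L,\ P_w(y)\le e^{(\kappa-\gamma)m}\varphi(y)\big\}\le\frac{e^{(\kappa-\gamma)m}}Q\,\E\int|\mathcal L(y)|\,\varphi(y)\,dy=o(1).
\end{equation}

\medskip\noindent\emph{The likelihood is small.}
The density $P_w(y)$ is an average over $\prod_iM_i$ tuples of codewords. Group the tuples by the set $S$ of blocks in which they differ from $x$. Averaging over all codewords other than the $x_i$ gives
\[
\E[P_w(y)\,|\,w,x,A,\xi]\le\sum_S\frac{f_S(r_S\,|\,A)}{\prod_{i\notin S}M_i}.
\]
By Markov's inequality and Lemma~\ref{lem:density}, with high probability
\[
\log\frac{P_w(y)}{\varphi(y)}\le\frac m2\max_S\Big\{\log\frac L{\ell_{|S|}}-\sum_{i\notin S}\theta_i\tau\Big\}+O(\epsilon m).
\]
The $\theta_i$ are nonincreasing, so the expression in braces is at most
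\[
\sum_{i>|S|}\Big(\log\frac{\ell_i}{\ell_{i-1}}-\theta_i\tau\Big)\le\Sigma_\stat\le2\kappa-4\gamma .
\]
Thus $P_w(y)\le e^{(\kappa-\gamma)m}\varphi(y)$ with high probability. By~\eqref{eq:list}, $\Pr\{\Err(\hat x)\le L-\eta\}=o(1)$. Averaging yields fixed separated codebooks and a fixed $w$ with the same property. The target $p_w$ satisfies Assumption~\ref{as:psi} by Lemma~\ref{lem:member}. Since $L$ and $\eta$ are arbitrary, the claim follows.
\end{proof}

\section{Proof of Theorem 3}

The chain rule bounds the extra log-loss that $q$ incurs in predicting each measurement from the earlier ones, as in~\cite{yb}. Lemma~\ref{lem:subspace} converts a small log-loss into a small squared error. For matched i.i.d.\ priors, the link between entropy increments and log-error is central in~\cite{rp}.

For a distribution $\nu$ on the unit ball, let $\nu(\cdot\,|\,a)$ be the density of $\langle a,x'\rangle+s\xi$ when $x'\sim\nu$ and $\xi\sim\N(0,1)$. Define
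\[
\lambda_\nu(z)=-2\,\E\log\nu(\langle a,z\rangle+s\xi\,|\,a)-\log(2\pi e),\qquad a\sim\N(0,I).
\]

\begin{proof}
Assume $\KL(p\|q)<\infty$. Let $p_j$ and $q_j$ be the two posteriors given $\omega$ and the first $j$ rows, and let $(a_{j+1},y_{j+1})$ be the next row. By data processing, the KL divergence between the two laws of all the data is at most $\KL(p\|q)$. Every term in its chain-rule expansion is nonnegative, so
\[
\sum_{j=k}^{m'-1}\E\log\frac{p_j(y_{j+1}\,|\,a_{j+1})}{q_j(y_{j+1}\,|\,a_{j+1})}\le\KL(p\|q).
\]
The variance of $p_j(\cdot\,|\,a)$ has mean $V_j+s^2$ over $a$. The Gaussian entropy bound and Jensen's inequality give
\[
-2\,\E\log p_j(y_{j+1}\,|\,a_{j+1})\le\log(2\pi e)+\E\log(V_j+s^2).
\]
Combining the two displays,
\begin{equation}\label{eq:chain}
\sum_{j=k}^{m'-1}\E\lambda_{q_j}(x)\le\sum_{j=k}^{m'-1}\E\log(V_j+s^2)+2\KL(p\|q).
\end{equation}

The estimator draws $j$ uniformly from $\{k,\dots,m'-1\}$. It forms the subspace $U$ of Lemma~\ref{lem:subspace} for $\nu=q_j$ and $N=\lceil\sqrt m\rceil$. It then returns the least-squares fit over $U$ to the last $b=\lceil m^{3/4}\rceil$ measurements.

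Given $x$ and $U$, this fit is a Gaussian regression with $r=\dim U<N$ unknowns and noise variance $\mathrm{dist}(x,U)^2+s^2$. The mean of the inverse Wishart distribution gives
\[
\E[\Err(\hat x)\,|\,x,U]=\big(\mathrm{dist}(x,U)^2+s^2\big)\Big(1+\frac r{b-r-1}\Big).
\]
By Jensen's inequality and Lemma~\ref{lem:subspace},
\[
\E\log\Err(\hat x)\le\E\lambda_{q_j}(x)+17(s^2m)^{-1/5}+O(m^{-1/4}).
\]
Averaging over $j$ and using~\eqref{eq:chain} completes the proof.
\end{proof}

\section{Useful Results for Theorem 3}

\begin{lemma}\label{lem:subspace}
For every distribution $\nu$ on the unit ball and every integer $N\ge1/s$, there is a subspace $U$ of dimension less than $N$ such that
\[
\log\big(\mathrm{dist}(z,U)^2+s^2\big)\le\lambda_\nu(z)+17(Ns)^{-2/5}\qquad\text{for all }\|z\|\le1 .
\]
\end{lemma}

\begin{proof}
We first show that any points $z_1,\dots,z_N$ in the unit ball satisfy
\begin{equation}\label{eq:det}
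\frac1N\sum_i\log\big(\mathrm{dist}(z_i,U_{i-1})^2+s^2\big)\le\frac1N\sum_i\lambda_\nu(z_i)+17(Ns)^{-2/5},
\end{equation}
where $U_i=\mathrm{span}(z_1,\dots,z_i)$.

Let $Y_i=\langle a,z_i\rangle+s\xi_i$, with one shared $a$ and independent $\xi_i$. Write $h$ for differential entropy and $H$ for discrete entropy. The $Y_i$ are jointly Gaussian, and the variance of $Y_i$ given its predecessors is at least $\mathrm{dist}(z_i,U_{i-1})^2+s^2$. The left side of~\eqref{eq:det} is therefore at most $(2/N)h(Y_1,\dots,Y_N)-\log(2\pi e)$.

Round each $\langle a,z_i\rangle$ to the nearest multiple of $\Delta=s(Ns)^{-1/5}\le1$. Let $T=(T_r)_{r\in\mathbb Z}$ be the histogram of the rounded values, and let $I$ be an independent uniform index. Then
\[
h(Y_1,\dots,Y_N)\le H(T)+\sum_ih(Y_i\,|\,T)\le H(T)+N\,h(Y_I\,|\,T).
\]
Given $a$, the law of $Y_I$ is a Gaussian mixture $\mu_a$. Let $\mu_T$ be the same mixture with rounded centers. It depends only on $T$, and convexity gives $\KL(\mu_a\|\mu_T)\le\Delta^2/(8s^2)$. Since entropy is at most cross-entropy,
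\[
h(Y_I\,|\,T)\le-\E\log\mu_T(Y_I)\le h(Y_I\,|\,a)+\frac{\Delta^2}{8s^2}\le-\E\log\nu(Y_I\,|\,a)+\frac{\Delta^2}{8s^2}.
\]

It remains to bound $H(T)$. A nonnegative integer variable with mean $t$ has entropy at most $\log(1+t)+t\log(1+1/t)\le2\sqrt t$. Each rounded value has second moment at most $9/4$. By Cauchy--Schwarz,
\[
H(T)\le2\sum_r\sqrt{\E T_r}\le2\Big(\sum_r(1+r^2\Delta^2)\,\E T_r\Big)^{1/2}\Big(\sum_r\frac1{1+r^2\Delta^2}\Big)^{1/2}\le2\sqrt{\frac{13N}4\Big(1+\frac\pi\Delta\Big)}\le8\sqrt{\frac N\Delta}.
\]
The total error is at most $16/\sqrt{N\Delta}+\Delta^2/(4s^2)\le17(Ns)^{-2/5}$. This proves~\eqref{eq:det}.

Now start from $U_0=\{0\}$. While some point violates the lemma for $U_{i-1}$, take such a point as $z_i$. By~\eqref{eq:det}, this cannot happen $N$ times, so the process stops at the required subspace. The function $\lambda_\nu$ is continuous by dominated convergence. We may therefore always take the first violating point in a fixed countable dense set, which makes $U$ a measurable function of $\nu$.
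\end{proof}

\end{document}
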